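# A Short Proof of the Polar Theorem for Wave-Informed Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wave-informed matrix factorization splits a measured field into modes that approximately obey the Helmholtz equation. Its global optimality guarantee rests on a theorem of Tetali, Harley and Haeffele, which reduces the associated polar problem to a search over one wavenumber. We prove this theorem in full with one inequality and one equality case. The proof uses no reformulation of the problem, no diagonalization of the Laplacian and no formula for the best wavenumber of a mode. We then write the search objective as an upper envelope of Butterworth responses. This gives the known Lipschitz constants in a few lines and shows that a uniform grid can replace randomized global search. A short, self-contained optimality guarantee for the factorization follows.

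## I. Introduction

Vibration measurements are often analyzed by separating them into products of a spatial shape and a time history. A generic low-rank factorization performs such a separation, but its shapes need not resemble waves. Penalizing the Helmholtz residual of each shape corrects this, at the price of a non-convex problem with an unknown wavenumber for every mode.

Whether such a model can be optimized globally depends on its *polar problem*, which asks for the mode of unit cost that correlates best with a given matrix. The main theorem of [1] solves this problem for the wave-informed penalty. Here we give a simpler proof of that theorem and of its algorithmic consequences.

### A. Related Work

The role of the polar problem in structured factorization was developed by Haeffele and Vidal [3] and by Bach [4]. Tetali, Harley and Haeffele solved the wave-informed case in [2] and [1]. The earlier version includes a Lipschitz bound in the statement of the theorem, so we prove that bound too. Both versions obtain an efficient search from the randomized LIPO method [5]. Later work on wave-informed regression [6] treats a different objective by coordinate descent. We know of no simpler proof of the polar theorem than the one in [1], and we use it as our baseline.

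Several ingredients below are borrowed. The weighting by $A(k)^{1/2}$ already appears in the statement of the theorem. The Rayleigh quotient in Lemma 1, the scalar maximization in Theorem 2, the step size and the connection with Butterworth filters also come from [1]. Certificates of the form $d^\top Zx\le\theta(d,x)$, and the optimality bounds they imply, are standard [3]. Our algorithm is a generalized conditional gradient method with an inexact polar step [4], [7]. Bounding an eigenvalue function by simple support functions is an established technique [8].

### B. Contributions

*First*, we prove the polar theorem by a direct certificate. The proof in [1] transforms the problem and then eliminates its variables in turn. We bound both forms of the problem with the same inequality and exhibit a point where it is tight.

*Second*, we show that the search objective is a maximum of explicit scalar curves. This yields the Lipschitz bound without perturbing a matrix square root. It also shows that $r$ equally spaced evaluations have error $O(1/r^2)$. The guarantee in [1] is $O(1/r)$ and holds with high probability.

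*Third*, we deduce a global optimality guarantee for a variant of the algorithm in [1], without using any outside convergence theorem.

All proofs rely only on elementary linear algebra and one-variable calculus.

## II. Wave-Informed Matrix Factorization

Subsections II-A and II-B recall the model and its polar problem. Subsection II-C states the main theorem and the results on the search, II-D applies them to the factorization, and II-E interprets them in terms of filters. The proofs are in the supplementary material, Section V.

### A. Problem Formulation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. Fix data $Y\in\mathbb R^{n\times m}$ and parameters $\lambda,\gamma>0$. Let $L$ be any symmetric $n\times n$ matrix with

$$-4I\preceq L\preceq 0. \tag{1}$$

This includes the Laplacian of [1], which has $-2$ on the diagonal and $1$ on the two adjacent diagonals. For that matrix, $u^\top Lu=-2\|u\|^2+2\sum_j u_ju_{j+1}$, and $|\sum_j u_ju_{j+1}|\le\|u\|^2$ by the Cauchy–Schwarz inequality.

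The cost of a mode with shape $d\in\mathbb R^n$ and time history $x\in\mathbb R^m$ is defined by

$$A(k)=I+\gamma(L+k^2I)^2, \tag{2}$$

$$\theta(d,x)=\tfrac12\Big(\min_{k\in\mathbb R}d^\top A(k)d+\|x\|^2\Big). \tag{3}$$

We include the factor $\tfrac12$ in $\theta$, as the supplement of [1] does. This is the normalization under which the polar theorem holds. For matrices $D,X$ with columns $d_i,x_i$, the objective is

$$F(D,X)=\tfrac12\|Y-DX^\top\|_F^2+\lambda\Theta(D,X),\qquad \Theta(D,X)=\sum_i\theta(d_i,x_i). \tag{4}$$

Let $F^\star$ be its infimum over factorizations with any number of columns.

### B. Model Optimization

The polar problem at $Z\in\mathbb R^{n\times m}$ is

$$\Omega^\circ_\theta(Z)=\sup\{d^\top Zx:\ \theta(d,x)\le1\}. \tag{5}$$

It is evaluated at the scaled residual $Z=(Y-DX^\top)/\lambda$. A value above $1$ identifies a mode whose addition lowers $F$. For suitably scaled factors, a value near or below $1$ certifies that $F$ is near $F^\star$.

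### C. Solving the Polar Problem

The matrix $A(k)\succeq I$ depends continuously on $k$, so $\|A(k)^{-1/2}Z\|_2$ attains a maximum on $[0,2]$.

**Theorem 1** (the polar theorem, [1, Theorem 1]). *Let $k^*$ maximize $\|A(k)^{-1/2}Z\|_2$ over $[0,2]$, and let $\sigma$ be the maximum. Let $\bar d,\bar x$ be a pair of unit left and right singular vectors of $A(k^*)^{-1/2}Z$ for the singular value $\sigma$. Then*

$$\Omega^\circ_\theta(Z)=\max\{d^\top Zx:\ d^\top A(k)d\le1,\ \|x\|^2\le1,\ 0\le k\le2\}=\sigma. \tag{6}$$

*With $d^*=A(k^*)^{-1/2}\bar d$ and $x^*=\bar x$, the pair $(d^*,x^*)$ is optimal in (5) and the triple $(d^*,x^*,k^*)$ is optimal in (6).*

The proof, in Section V-A, is independent of the results that follow. It establishes the certificate

$$d^\top Zx\le\sigma\,\theta(d,x)\quad\text{for all }d,x, \tag{7}$$

and checks that $(d^*,x^*)$ attains the value $\sigma$.

To study the search for $k^*$, put $s=k^2$ and $f(s)=\|A(\sqrt s)^{-1/2}Z\|_2$ for $s\in[0,4]$.

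**Lemma 1.** *For a unit vector $u$, let $c_u=-u^\top Lu\in[0,4]$ and $a_u=1+\gamma\|Lu+c_uu\|^2\ge1$. Then*

$$f(s)=\max_{\|u\|=1}g_u(s),\qquad g_u(s)=\frac{\|Z^\top u\|}{\sqrt{a_u+\gamma(s-c_u)^2}}. \tag{8}$$

The slopes of these curves give the Lipschitz bound of [1], with the same constants.

**Theorem 2** ([1, Theorem 2]). *The function $f$ is Lipschitz on $[0,4]$ with constant at most $C_\gamma\|Z\|_2$, where*

$$C_\gamma=\begin{cases}\dfrac{2}{3\sqrt3}\sqrt\gamma,&\gamma\ge\frac1{32},\\[2mm] 4\gamma(1+16\gamma)^{-3/2},&\gamma<\frac1{32}.\end{cases} \tag{9}$$

*In both cases $C_\gamma\le\frac{2}{3\sqrt3}\sqrt\gamma$.*

An efficient search does not require Theorem 2. It is enough to follow the tallest curve in (8).

**Corollary 1.** *Let $s_j=(4j-2)/r$ for $j=1,\dots,r$. Then*

$$\max_j f(s_j)\ \ge\ \frac{\sigma}{\sqrt{1+4\gamma/r^2}}\ \ge\ \sigma-\frac{2\gamma\|Z\|_2}{r^2}. \tag{10}$$

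These three statements are proved in Section V-B.

### D. Factorization Algorithm

We modify the algorithm of [1] in two places. The polar step uses the grid of Corollary 1, and a single rescaling replaces the requirement of reaching a stationary point.

**Algorithm 1.** Given $\varepsilon>0$, set $r=\lceil\sqrt{2\gamma/\varepsilon}\,\rceil$. Start from the empty factorization and repeat:

1. Optionally, apply any updates to the existing columns that do not increase $F$.
2. Replace $(D,X)$ by $(\sqrt t\,D,\sqrt t\,X)$, where $t\ge0$ minimizes $\tfrac12\|Y-tDX^\top\|_F^2+\lambda t\,\Theta(D,X)$.
3. Set $Z=(Y-DX^\top)/\lambda$ and $\omega=\max_jf(s_j)$. If $\omega\le1+\varepsilon$, return $(D,X)$.
4. Form $d,x$ as in Theorem 1, with $k^*$ replaced by $\sqrt{s_j}$ for a maximizing $j$. Append $\tau d$ to $D$ and $\tau x$ to $X$, where $\tau^2=\lambda(\omega-1)/\|d\|^2$.

**Theorem 3.** *Algorithm 1 stops after appending at most $\|Y\|_F^2/(\lambda\varepsilon)^2$ modes. Its output satisfies $F(D,X)\le(1+\varepsilon)^2F^\star$.*

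The proof is in Section V-C. Apart from the optional step, each pass uses $r$ singular value decompositions and elementary matrix operations. Counting matrix decompositions as polynomial-time primitives, as [1] does, the total work is polynomial in $n$, $m$, $\gamma$, $\|Y\|_F/\lambda$ and $1/\varepsilon$. We have not optimized the iteration count. Finer analyses of conditional gradient methods are given in [4], [7].

### E. Signal Processing Interpretation of the Envelope

In [1], the operator $A(k)^{-1/2}$ is read as a Butterworth filter in the eigenbasis of $L$. Lemma 1 gives a related picture that needs no basis. *Every* shape $u$ responds to the tuning parameter $s$ with a first-order Butterworth curve. Its center is $c_u$, and its half-power points lie at distance $\sqrt{a_u/\gamma}\ge1/\sqrt\gamma$ from the center. A shape that violates the Helmholtz equation therefore has a wider response, so the highest peak of $f$ cannot hide between closely spaced grid points.

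The width $1/\sqrt\gamma$ is attained. If $Z=uv^\top$ with $u$ a unit eigenvector of $L$, then $f(s)=\|v\|\,(1+\gamma(s-c_u)^2)^{-1/2}$.

## III. Discussion

Table I compares the two arguments. The first three rows concern the main theorem.

**Table I.** Steps in [1] and their replacements.

| Task | Argument in [1] | Argument here |
|---|---|---|
| Equivalence of (5) and (6) | Split the constraint by bilinearity, then move the minimization over $k$ outside | No separate step, since both have the same bound and witness |
| Value and optimizer | Solve for $d$, diagonalize $L$, solve for $x$, substitute back | Inequality (11) and its equality case |
| Restriction to $k\le2$ | Compute the best $k$ for each $d$ and bound it by the spectrum | $A(k)\succeq A(2)$ for $k\ge2$ |
| Lipschitz bound | Perturb $A^{-1/2}$, pass to the eigenbasis, apply a scalar lemma | Differentiate $g_u$ |
| Efficient search | Lipschitz bound and the convergence theorem for LIPO | Evaluate one $g_u$ at the nearest grid point |

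Corollary 1 and Theorem 3 concern the grid search and Algorithm 1. They replace the algorithmic arguments of [1], and make no claim about the iterates of LIPO or of block coordinate descent.

## IV. Conclusions

The polar theorem for wave-informed matrix factorization follows from one inequality that is tight at the stated optimizer. An envelope formula then accounts for both the regularity of the search objective and the success of a fixed grid. Since only (1) is used, the results hold for every symmetric discretization with spectrum in $[-4,0]$. A natural next step is to replace the grid by a level-set method of the kind used for $H_\infty$ norms [9].

## V. Supplementary Material

### A. One Inequality Solves the Polar Problem

Theorem 1 asserts that problems (5) and (6) both have value $\sigma=\max_{k\in[0,2]}\|A(k)^{-1/2}Z\|_2$, attained at $d^*,x^*,k^*$.

*Proof of Theorem 1.* For all $d,x$ and all $k\in[0,2]$,

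$$d^\top Zx=\big(A(k)^{1/2}d\big)^\top\big(A(k)^{-1/2}Z\big)x\le\sigma\|A(k)^{1/2}d\|\,\|x\|\le\frac\sigma2\big(d^\top A(k)d+\|x\|^2\big). \tag{11}$$

The final bound extends to every real $k$, because $A(-k)=A(k)$ and, by (1),

$$A(k)-A(2)=\gamma(k^2-4)\big(2L+(k^2+4)I\big)\succeq0\qquad(k\ge2).$$

Minimizing over $k$ gives (7). Thus (5) has value at most $\sigma$ by (7), and the maximization in (6) has value at most $\sigma$ by (11).

Since $d^{*\top}A(k^*)d^*=\|x^*\|^2=1$, the stated point is feasible for both problems. Its value is $d^{*\top}Zx^*=\bar d^\top A(k^*)^{-1/2}Z\bar x=\sigma$. ∎

*Remark.* If $Z\ne0$, every optimizer $(d,x,k)$ of (6) has the stated form. Indeed, equality throughout (11) forces $A(k)^{1/2}d$ and $x$ to be unit vectors on which the bilinear form of $A(k)^{-1/2}Z$ equals $\sigma$. Hence $k$ maximizes the spectral norm, and these vectors are a leading singular pair.

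### B. A Uniform Grid Solves the Line Search

*Proof of Lemma 1.* Write $A=A(\sqrt s)$. For a unit vector $u$, (1) gives $c_u\in[0,4]$. The vector $Lu+c_uu$ is orthogonal to $u$, so

$$u^\top Au=1+\gamma\|(Lu+c_uu)+(s-c_u)u\|^2=a_u+\gamma(s-c_u)^2 .$$

Every nonzero $v$ is a multiple of $A^{1/2}u$ for some unit vector $u$. Therefore

$$f(s)=\max_{v\ne0}\frac{\|Z^\top A^{-1/2}v\|}{\|v\|}=\max_{\|u\|=1}\frac{\|Z^\top u\|}{\sqrt{u^\top Au}}=\max_{\|u\|=1}g_u(s).\qquad∎$$

*Proof of Theorem 2.* Put $b=|s-c_u|\in[0,4]$. Since $a_u\ge1$,

$$|g_u'(s)|\le\|Z\|_2\,h(b),\qquad h(b)=\gamma b(1+\gamma b^2)^{-3/2}.$$

The derivative of $h$ has the sign of $1-2\gamma b^2$. So $h$ increases until $b=(2\gamma)^{-1/2}$, where it equals $\frac{2}{3\sqrt3}\sqrt\gamma$, and then decreases. This point lies in $[0,4]$ exactly when $\gamma\ge1/32$. Otherwise the maximum on $[0,4]$ is $h(4)$. In either case $\max_{[0,4]}h=C_\gamma$.

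It follows that $g_u(s)\le g_u(s')+C_\gamma\|Z\|_2|s-s'|$ for all $s,s'\in[0,4]$. Maximizing over $u$, and then exchanging $s$ and $s'$, proves the claim. ∎

*Proof of Corollary 1.* By Lemma 1, some curve $g_u$ reaches the value $\sigma$, so $\|Z^\top u\|\ge\sigma\sqrt{a_u}$. Choose a grid point with $|s_j-c_u|\le2/r$. Then

$$f(s_j)\ge g_u(s_j)\ge\frac{\sigma\sqrt{a_u}}{\sqrt{a_u+4\gamma/r^2}}\ge\frac{\sigma}{\sqrt{1+4\gamma/r^2}} .$$

The second inequality in (10) follows from $(1+t)^{-1/2}\ge1-t/2$ for $t\ge0$ and from $\sigma\le\|Z\|_2$. ∎

### C. The Algorithm Approximates the Global Optimum

*Proof of Theorem 3.* Write $M=DX^\top$, $R=Y-M$ and $\Theta=\Theta(D,X)$ for the values after step 2.

In step 4 we have $d^\top A(\sqrt{s_j})d=\|x\|^2=1$ and $d^\top Rx=\lambda\omega$. In particular, $\theta(d,x)\le1$ and $0<\|d\|\le1$. Appending the mode changes $F$ by at most

$$-\tau^2\lambda\omega+\tfrac12\tau^4\|d\|^2+\lambda\tau^2=-\frac{\lambda^2(\omega-1)^2}{2\|d\|^2}\le-\frac{\lambda^2\varepsilon^2}{2}.$$

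The objective starts at $\tfrac12\|Y\|_F^2$, never increases and is nonnegative. This gives the bound on the number of appended modes.

Now consider the last pass. The choice of $r$ gives $\sqrt{1+4\gamma/r^2}\le\sqrt{1+2\varepsilon}\le1+\varepsilon$. By Corollary 1, the polar value at $Z=R/\lambda$ satisfies $\sigma\le(1+\varepsilon)\omega\le(1+\varepsilon)^2$.

After step 2 no further rescaling lowers $F$. The derivative of $\tfrac12\|Y-tM\|_F^2+\lambda t\Theta$ therefore vanishes at $t=1$, which gives $\langle R,M\rangle=\lambda\Theta$.

Let $(D',X')$ be any factorization, with product $M'$ and penalty $\Theta'$. Expanding $Y-M'=R+(M-M')$ gives

$$\tfrac12\|Y-M'\|_F^2\ge\tfrac12\|R\|_F^2+\langle R,M-M'\rangle=F(D,X)-\langle R,M'\rangle .$$

Summing (7) over the columns of $(D',X')$ gives $\langle R,M'\rangle\le\lambda\sigma\Theta'$. Hence

$$F(D,X)\le\tfrac12\|Y-M'\|_F^2+\sigma\lambda\Theta'\le(1+\varepsilon)^2F(D',X').$$

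Taking the infimum over $(D',X')$ completes the proof. ∎
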